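# ON GRAVITY POLYTOPES AND POWER DIAGRAMS: A PROOF BY SHORTEST WALKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brieden and Gritzmann showed that the vertices of the gravity polytope of a weighted clustering problem correspond to the clusterings that have a strongly feasible power diagram. We give a short, self-contained proof of this theorem. First, we observe that at a vertex every nontrivial cyclic exchange between clusters has positive cost. Then we obtain the sizes of the diagram as lengths of shortest walks in a graph on the clusters. The argument needs neither linear programming duality nor strict complementarity, and the uniqueness of the clustering at a vertex becomes a consequence rather than a prerequisite. Further, the same lemmas yield the characterization of strongly feasible centroidal power diagrams.

**Key words.** weighted clustering, balancing constraints, gravity polytope, power diagram, shortest walk

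**AMS subject classifications.** 52B12, 90C27, 91C20

**1. Introduction.** Many applications require a weighted point set to be divided into geometrically well separated clusters of prescribed weights. Examples are the consolidation of farmland [6] and the design of electoral districts [7]. Brieden and Gritzmann [6] encode each such clustering by the list of its centers of gravity. These lists form the *gravity polytope*, and their main theorem identifies its vertices with the clusterings that have a *strongly feasible power diagram*. A second theorem treats the *centroidal* diagrams, whose sites are the centers themselves. Their work extends results of [3], [2], [10] to fractional clusterings with arbitrary positive weights.

In the present paper we give a simpler proof of both theorems in their full generality. The proof in [6] passes through a transportation problem and the optimal face of its dual. We work directly with the given clustering and write down the diagram. The main point is a small modification of the arc lengths in a graph of possible exchanges. After this modification, a single shortest walk inequality places each point in all cells of the clusters to which it belongs, and in no other cell.

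For background on power diagrams see [1]; for related work on clustering see [4], [5], [7]. The origins of the individual ideas used below are discussed in subsection 2.3.

Section 2 fixes the notation, states the theorems, and compares the proof with earlier ones. Section 3 records two elementary facts about gravity polytopes. Section 4 proves the characterization of the vertices, and section 5 deals with centroidal diagrams. Section 6 contains some final remarks.

**2. Basic notation and main results.** The definitions in this section are those of [6], and the five results carry the same numbers as there.

**2.1. Balanced clusterings.** Let $d\ge 1$ and $k,m\ge 2$. Let $X=\{x_1,\dots,x_m\}$ consist of $m$ different points of $\mathbb R^d$, and let $\omega_1,\dots,\omega_m$ and $\kappa_1,\dots,\kappa_k$ be positive reals with $\sum_j\omega_j=\sum_i\kappa_i$. We write $\mathrm K=(\kappa_1,\dots,\kappa_k)$.

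A *clustering* is a tuple $\mathcal C=(C_1,\dots,C_k)$ of nonnegative vectors $C_i=(\xi_{i,1},\dots,\xi_{i,m})$ with $\sum_i\xi_{i,j}=1$ for all $j$. The cluster $C_i$ has *weight* $\omega(C_i)=\sum_j\omega_j\xi_{i,j}$. The set $\mathrm{BC}$ of *strongly balanced* clusterings is defined by $\omega(C_i)=\kappa_i$ for all $i$. Given bounds $0<\kappa_i^-\le\kappa_i\le\kappa_i^+$, the set $\mathrm{BC}^\pm$ of *weakly balanced* clusterings is defined by $\kappa_i^-\le\omega(C_i)\le\kappa_i^+$ for all $i$.

The *centers of gravity* and the *gravity vector* of $\mathcal C\in\mathrm{BC}^\pm$ are

$$c_i=\frac1{\omega(C_i)}\sum_{j=1}^m\omega_j\xi_{i,j}x_j,\qquad \mathbf c(\mathcal C)=(c_1,\dots,c_k)\in\mathbb R^{kd}.$$

The *gravity polytope* $Q$ and the *gravity body* $Q^\pm$ are the convex hulls of $\mathbf c(\mathrm{BC})$ and $\mathbf c(\mathrm{BC}^\pm)$. A clustering is *extremal* in $\mathrm{BC}$ or in $\mathrm{BC}^\pm$ if its gravity vector is an extreme point of $Q$ or of $Q^\pm$, respectively.

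**2.2. Supports and power diagrams.** For the clustering $\mathcal C$ under consideration we denote the *support* of $C_i$ by

$$X_i=\{x_j:\xi_{i,j}>0\}.$$

The supports are nonempty and cover $X$. The *support multigraph* $G(\mathcal C)$ has the nodes $1,\dots,k$ and, for $i\ne l$, one edge between $i$ and $l$ with label $x$ for each $x\in X_i\cap X_l$. Cycles, directed or not, repeat neither nodes nor edges, and they may consist of two edges. A cycle is *colored* if it carries at least two different labels, and $G(\mathcal C)$ is *c-cycle-free* if it has no colored cycle.

Let $S=(s_1,\dots,s_k)$ be a tuple of different *sites* in $\mathbb R^d$, and let $\Sigma=(\sigma_1,\dots,\sigma_k)$ be a tuple of real *sizes*. With $\|\cdot\|$ the Euclidean norm, set

$$\pi_i(x)=\|x-s_i\|^2-\sigma_i,\qquad P_i=\{x\in\mathbb R^d:\pi_i(x)\le\pi_l(x)\text{ for all }l\}.$$

The cells $P_1,\dots,P_k$ form the *power diagram* $\mathcal P^{S,\Sigma}$. It *supports* $\mathcal C$ if $X\cap P_i=X_i$ for all $i$. If, in addition, $G(\mathcal C)$ is c-cycle-free, the diagram is *strongly feasible* for $\mathcal C$. Such a diagram is *centroidal* if $s_i=c_i$ for all $i$.

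**2.3. Main results.** Our principal aim is to prove the following theorem.

THEOREM 2.1 (Brieden and Gritzmann). *The extremal clusterings in $\mathrm{BC}$ are exactly those for which a strongly feasible power diagram exists.*

It has two consequences in the weakly balanced case.

COROLLARY 2.2. *Every extremal clustering in $\mathrm{BC}^\pm$ has a strongly feasible power diagram.*

COROLLARY 2.3. *An extremal clustering in $\mathrm{BC}^\pm$ has at most $2(k-1)$ entries with $0<\xi_{i,j}<1$.*

The original proof of Theorem 2.1 consists of [6, Lemmas 4.1–4.5]. It first shows that an associated transportation problem has a unique optimum, by decomposing the difference of two optima into cyclic exchanges. It then applies strong duality, derives strict complementarity from the normal cones of the dual polyhedron, and translates between dual variables and sizes.

The shortest route we know in the later literature uses the characterization of supporting diagrams by Brieden, Gritzmann, and Klemm [7, Corollary 3], together with the description of the vertices of transportation polytopes [12]. That characterization rests on the existence of strictly complementary primal and dual optima [9]. Moreover, the uniqueness lemma of [6] is still needed to pass from $Q$ to the transportation polytope.

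The proof in section 4 dispenses with the uniqueness lemma and its decomposition argument, with strong duality, and with strict complementarity. It uses one cyclic exchange and the explicit construction in Lemma 4.2. The only results quoted without proof are the basic facts on polytopes stated in section 3, which the earlier routes use as well.

The tools themselves are classical. Cyclic exchanges and their effect on the centers are taken from [6]. Positivity of cycles is a form of strict cyclical monotonicity, whose relation to unique optimal transport plans is known; see [11, section 6.1]. Potentials in graphs without negative cycles go back to Gallai [8], and the same construction underlies the theorems of Rockafellar [15] and Rochet [14]. In revealed preference theory, shortest paths give a short proof of Afriat's theorem [16], and strict inequalities are derived from a cycle condition in [13]. For integer clusterings, Borgwardt [4] expresses separation with a margin by difference constraints and solves them by linear programming. Finally, our converse combines the summation argument of [2], [7] with the usual forest argument for transportation polytopes [12]. Our contribution is the arrangement of these tools into a direct proof, in particular the simultaneous treatment of shared and unshared points in Lemma 4.2.

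For the second theorem, define for $\mathbf z=(z_1,\dots,z_k)\in\mathbb R^{kd}$

$$\varphi_{\mathrm K}(\mathbf z)=\|\mathbf z\|_{\mathrm K}^2=\sum_{i=1}^k\kappa_i\|z_i\|^2 .$$

A clustering is *proper* if no two of its clusters have the same one-point support.

THEOREM 2.4 (Brieden and Gritzmann). *A proper clustering $\mathcal C\in\mathrm{BC}$ has a strongly feasible centroidal power diagram exactly when it is extremal and $\mathbf c(\mathcal C)$ is a local maximizer of $\varphi_{\mathrm K}$ over $Q$.*

Again there is a weakly balanced version. Here we write $\mathrm K(\mathcal C)=(\omega(C_1),\dots,\omega(C_k))$.

COROLLARY 2.5. *If $\mathcal C$ is proper and extremal in $\mathrm{BC}^\pm$, and $\mathbf c(\mathcal C)$ is a local maximizer of $\varphi_{\mathrm K(\mathcal C)}$ over $Q^\pm$, then $\mathcal C$ has a strongly feasible centroidal power diagram.*

These two results are proved in section 5.

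**3. Gravity polytopes.** We use the following standard facts; see [18]. A bounded polyhedron is a polytope, and so is each of its linear images. A polytope is the convex hull of its finitely many extreme points, its vertices. A point is a vertex if and only if it is the unique maximizer of some linear functional over the polytope.

Since $\mathrm{BC}$ is a polytope on which $\mathbf c$ is linear, $Q=\mathbf c(\mathrm{BC})$ is a polytope. Every linear functional on $\mathbb R^{kd}$ has the form

$$f_S(\mathbf z)=\sum_{i=1}^k\kappa_i s_i^Tz_i$$

for some tuple $S=(s_1,\dots,s_k)$ of not necessarily different points. We say that $S$ *exposes* $\mathcal C\in\mathrm{BC}$ if $\mathbf c(\mathcal C)$ is the unique maximizer of $f_S$ over $Q$. (This does not presuppose that $\mathcal C$ is determined by its gravity vector.) At a vertex $\mathbf c(\mathcal C)$ the condition amounts to finitely many strict inequalities, one for each other vertex, so it survives small perturbations of $S$. This proves our first fact.

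LEMMA 3.1. *A clustering in $\mathrm{BC}$ is extremal if and only if it is exposed by a tuple of different sites.*

The second fact is an identity. Let $\mathcal C,\mathcal C'\in\mathrm{BC}$ have entries $\xi_{i,j},\xi'_{i,j}$ and gravity vectors $\mathbf c,\mathbf c'$, and set

$$\delta_{i,j}=\omega_j(\xi'_{i,j}-\xi_{i,j}).$$

All row and column sums of $(\delta_{i,j})$ vanish. Expanding the squares therefore gives, for every $S$,

$$\sum_{i,j}\delta_{i,j}\|x_j-s_i\|^2=-2\sum_{i,j}\delta_{i,j}s_i^Tx_j=2f_S(\mathbf c-\mathbf c').\tag{3.1}$$

**4. Vertices, shortest walks, and strongly feasible power diagrams.** Fix $\mathcal C\in\mathrm{BC}$, its gravity vector $\mathbf c$, and a tuple $S$. The *exchange graph* $D$ is the directed multigraph on the nodes $1,\dots,k$ that has, for all $i\ne l$ and all $x\in X_i$, an arc

$$i\xrightarrow{\;x\;}l\qquad\text{of length}\qquad\|x-s_l\|^2-\|x-s_i\|^2 .$$

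The length is the cost per unit weight of moving $x$ from $C_i$ to $C_l$. Theorem 2.1 will follow from a circle of three implications.

LEMMA 4.1. *If $S$ exposes $\mathcal C$, then every colored cycle of $D$ has positive length.*

*Proof.* After renumbering the clusters, the cycle is

$$1\xrightarrow{\;y_1\;}2\xrightarrow{\;y_2\;}\cdots\xrightarrow{\;y_{p-1}\;}p\xrightarrow{\;y_p\;}1 .$$

Reading indices modulo $p$, move weight $\alpha$ of the point $y_i$ from $C_i$ to $C_{i+1}$ for $i=1,\dots,p$. Since $y_i\in X_i$, a small $\alpha>0$ yields a clustering $\mathcal C'\in\mathrm{BC}$, and

$$c_i'=c_i+\frac{\alpha}{\kappa_i}(y_{i-1}-y_i)\qquad(i=1,\dots,p).$$

Some two consecutive labels differ, so $\mathbf c'\ne\mathbf c$. Hence the right-hand side of (3.1) is positive. Its left-hand side is $\alpha$ times the length of the cycle. ∎

The next lemma constructs the diagram.

LEMMA 4.2. *If the sites are different and every colored cycle of $D$ has positive length, then $\mathcal P^{S,\Sigma}$ is strongly feasible for $\mathcal C$ for some $\Sigma$.*

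*Proof.* A colored cycle of $G(\mathcal C)$, traversed in its two directions, would give two colored cycles of $D$ whose lengths add up to $0$. Thus $G(\mathcal C)$ is c-cycle-free.

Now subtract $\varepsilon$ from the length of every arc $i\xrightarrow{x}l$ with $x\notin X_l$, where $\varepsilon>0$ is so small that the finitely many colored cycles keep positive length. If all arcs of a cycle have the same label $x$, then $x\in X_i$ for each of its nodes $i$. So none of these arcs has been shortened, and their lengths telescope to $0$. Hence no cycle has negative modified length, and we may define

$$\sigma_l=\text{the least modified length of a walk in $D$ that ends at }l .$$

Here a walk may start anywhere and may have no arcs. The minimum exists because deleting a cycle from a walk does not increase its length.

Let $x\in X_i$ and $l\ne i$. Appending the arc $i\xrightarrow{x}l$ to a shortest walk that ends at $i$ gives $\sigma_l\le\sigma_i+\|x-s_l\|^2-\|x-s_i\|^2$, and the inequality is strict if the arc was shortened. In other words,

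$$\pi_i(x)\le\pi_l(x),\qquad\text{with strict inequality if }x\notin X_l .$$

The weak inequalities show that $X_i\subset P_i$. Every $x\in X\setminus X_l$ lies in some $X_i$ with $i\neq l$, so the strict inequality shows that $x\notin P_l$. Thus $\mathcal P^{S,\Sigma}$ supports $\mathcal C$. ∎

To see the role of $\varepsilon$, let $d=1$, $k=m=2$, $X_1=\{0\}$, $X_2=\{1\}$, and $S=(2,3)$. The two arcs have lengths $5$ and $-3$. For $0<\varepsilon<1$ we obtain $\Sigma=(-3-\varepsilon,0)$, and the cells meet at $1-\varepsilon/2$. Without the modification, the point $1$ would lie in both cells.

The third lemma closes the circle.

LEMMA 4.3. *If $\mathcal P^{S,\Sigma}$ is strongly feasible for $\mathcal C$, then $f_S(\mathbf c(\mathcal C'))<f_S(\mathbf c)$ for all $\mathcal C'\in\mathrm{BC}\setminus\{\mathcal C\}$. In particular, $S$ exposes $\mathcal C$.*

*Proof.* The number $\rho_{i,j}=\pi_i(x_j)-\min_l\pi_l(x_j)$ is zero if $x_j\in X_i$ and positive otherwise. It differs from $\|x_j-s_i\|^2$ by a term depending only on $i$ and a term depending only on $j$. Since the row and column sums of $(\delta_{i,j})$ vanish, (3.1) gives

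$$2f_S(\mathbf c-\mathbf c')=\sum_{i,j}\delta_{i,j}\rho_{i,j}=\sum_{i,j:\;x_j\notin X_i}\omega_j\xi'_{i,j}\rho_{i,j}.$$

This is positive unless $\delta_{i,j}\ne0$ occurs only for $x_j\in X_i$.

Suppose the latter, and join $i$ to $x_j$ whenever $\delta_{i,j}\neq0$. The resulting bipartite graph has an edge, since $\mathcal C'\neq\mathcal C$. It has no node of degree $1$, since the row and column sums vanish. Hence it contains a cycle, which passes through at least two points of $X$. Each of these points lies in the supports of its two neighbors. Reading the points as labels, we obtain a colored cycle of $G(\mathcal C)$, a contradiction. ∎

*Proof of Theorem 2.1.* By Lemma 3.1, an extremal clustering is exposed by a tuple of different sites, and Lemmas 4.1 and 4.2 provide a strongly feasible power diagram. The converse follows from Lemmas 4.3 and 3.1. ∎

The corollaries follow as in [6] and [7, Lemma 4], respectively. We include the arguments for completeness.

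*Proof of Corollary 2.2.* The gravity polytope for the cluster weights $\mathrm K(\mathcal C)$ is a subset of $Q^\pm$ that contains $\mathbf c(\mathcal C)$. Hence $\mathbf c(\mathcal C)$ is extreme in this polytope too, and Theorem 2.1 applies. ∎

*Proof of Corollary 2.3.* Suppose that there are $n$ fractional entries and that they involve $t$ points. Join $i$ to $x_j$ whenever $0<\xi_{i,j}<1$. A cycle in this bipartite graph on $k+t$ nodes would give a colored cycle of $G(\mathcal C)$, contrary to Corollary 2.2. Each of the $t$ points has degree at least $2$, so $2t\le n\le k+t-1$. Thus $t\le k-1$ and $n\le2(k-1)$. ∎

**5. Centroidal power diagrams.** The lemmas of section 4 never change the sites. To prove Theorem 2.4 we may therefore apply them with the centers as sites. So let $\mathcal C\in\mathrm{BC}$, $\mathbf c=\mathbf c(\mathcal C)$, and $S=(c_1,\dots,c_k)$. The following first-order condition is also used in [6, section 5], where it is expressed through normal cones.

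LEMMA 5.1. *The point $\mathbf c$ is a local maximizer of $\varphi_{\mathrm K}$ over $Q$ if and only if $S$ exposes $\mathcal C$.*

*Proof.* For all $\mathbf z$ we have

$$\varphi_{\mathrm K}(\mathbf z)-\varphi_{\mathrm K}(\mathbf c)=2f_S(\mathbf z-\mathbf c)+\|\mathbf z-\mathbf c\|_{\mathrm K}^2 .\tag{5.1}$$

If $S$ does not expose $\mathcal C$, then $f_S(\mathbf z-\mathbf c)\ge0$ for some $\mathbf z\in Q\setminus\{\mathbf c\}$. By (5.1), $\varphi_{\mathrm K}$ exceeds $\varphi_{\mathrm K}(\mathbf c)$ on the whole segment $]\mathbf c,\mathbf z]$, so $\mathbf c$ is not a local maximizer.

If $S$ exposes $\mathcal C$, choose $\gamma>0$ such that

$$2f_S(\mathbf z-\mathbf c)+\gamma\|\mathbf z-\mathbf c\|_{\mathrm K}\le0$$

at each of the finitely many vertices $\mathbf z$ of $Q$. The left-hand side is convex in $\mathbf z$, so the inequality holds throughout $Q$. By (5.1), $\varphi_{\mathrm K}(\mathbf z)\le\varphi_{\mathrm K}(\mathbf c)$ for all $\mathbf z\in Q$ with $\|\mathbf z-\mathbf c\|_{\mathrm K}\le\gamma$. ∎

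*Proof of Theorem 2.4.* If $\mathcal C$ has a strongly feasible centroidal power diagram, then $S$ exposes $\mathcal C$ by Lemma 4.3. Hence $\mathcal C$ is extremal, and $\mathbf c$ is a local maximizer by Lemma 5.1.

Conversely, let $\mathbf c$ be a local maximizer. By Lemmas 5.1 and 4.1, all colored cycles of $D$ have positive length. In view of Lemma 4.2, it remains to check that the centers are different. As in [6, Lemma 5.1], we use an exchange between two clusters. Let $i\ne l$. Since $\mathcal C$ is proper, there are points $x\in X_i$ and $y\in X_l$ with $x\neq y$. The colored cycle $i\xrightarrow{x}l\xrightarrow{y}i$ has length $2(c_i-c_l)^T(x-y)$. This number is positive, so $c_i\ne c_l$. ∎

*Proof of Corollary 2.5.* Both extremality and local maximality persist when $Q^\pm$ is replaced by its subset, the gravity polytope for $\mathrm K(\mathcal C)$. Now apply Theorem 2.4. ∎

**6. Final remarks.** Section 4 determines all tuples of different sites that occur in a strongly feasible diagram for $\mathcal C$. They are the tuples that expose $\mathcal C$ or, equivalently, those for which all colored cycles of $D$ have positive length. Further, Theorem 2.1 and Lemma 4.3 show that each vertex of $Q$ is the gravity vector of exactly one clustering in $\mathrm{BC}$. The uniqueness with which the original proof begins is thus obtained at the end, with no further argument.

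The finiteness of $X$ is essential both for Lemma 3.1 and for the choice of $\varepsilon$. For mass distributions that vanish on hyperplanes, the extreme points of the corresponding convex body are instead described by hierarchies of power diagrams; see [17, Proposition 2.1].
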